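\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[left=2 cm,right=2 cm,top=2.5 cm,bottom=2.5 cm]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Concave transportation costs beyond minima of affine functions: how diffuse can a unique solution be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Kolesnikov and Lysenko showed that optimal plans on the line for a non-degenerate minimum of $n$ affine functions live on at most $n$ rectangles with disjoint sides. We examine what remains of this for smooth concave costs, with $m\ge 2$ marginals equal to Lebesgue measure on $[0,1]$. For every non-increasing function $\omega>1$ with $\omega(0+)=\infty$ we construct a $C^\infty$ strictly concave cost with a unique solution, under which each coordinate, given all the others, falls into any interval of length $r$ with probability at most $r\omega(r)$. No bounded $\omega$ is possible. We also prove that the supremum of the volumes of supports of unique solutions is exactly $1-1/m$. Finally, every unique solution can be approximated by the solution sets of minima of $n$ affine functions with error $o(n^{-1/m})$ in the Kantorovich distance, and no better rate holds for all smooth strictly concave costs.
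\end{abstract}

\section{Introduction}

Fix $m\ge 2$ and let $\lambda$ be Lebesgue measure on $[0,1]$. A \emph{plan} is a Borel probability measure on $[0,1]^m$ whose one-dimensional marginals all equal $\lambda$. We write $\Pi$ for the set of plans. For a continuous cost $c$ on the cube, consider the Monge--Kantorovich problem
\begin{equation}
\label{MK}
\int c\, d\pi \to \min, \quad \pi\in\Pi .
\end{equation}

Under the usual assumptions the solutions live on small sets. If $m=2$ and $\partial_1\partial_2 c\ne 0$, they lie on Lipschitz curves; see \cite{MPW} for a general theorem and \cite{Pass12} for dimension bounds with more marginals. Strictly concave functions of the distance lead to solutions carried by two graphs \cite{PPS}. The uniqueness theorems of \cite{AKM} and \cite{MR}, which build on \cite{HW}, work by placing the solution on a system of graphs over the two factors.

Kolesnikov and Lysenko \cite{KL} treated the cost
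$$
c=\min\{l_1,\ldots,l_n\}
$$
with affine $l_i$. For $m=2$, under a non-degeneracy assumption, every solution is concentrated on at most $n$ rectangles whose sides partition the axes, and every plan on these rectangles is optimal. Part of their motivation is that such costs approximate every concave cost. If the limiting problem has a unique solution, the rectangles have to shrink, so the approximating plans are close to bijections. One might hope that the limit retains some of this structure.

The closest earlier results concern extreme points of $\Pi$ for $m=2$, which include all unique solutions. Douglas \cite{D} and Lindenstrauss \cite{Li} characterized them by the density of the sums $f(x_1)+g(x_2)$ in $L^1(\pi)$, and Lindenstrauss proved that they are singular. Losert \cite{Lo} found an extreme point with full support that is not concentrated on countably many graphs. A plan with full support is never a unique solution of (\ref{MK}). However, Egorov's theorem and a reparametrization of the axes turn a part of Losert's measure into one. So we do not claim as new the bare fact that countably many graphs may not suffice.

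We determine how far a unique solution can spread. Given any non-increasing $\omega\colon(0,1]\to(1,\infty)$ with $\omega(0+)=\infty$, we construct a $C^\infty$ strictly concave cost whose unique solution satisfies
$$
\pi\bigl(x_j\in I \mid x_i,\ i\ne j\bigr)\le |I|\,\omega(|I|)
$$
for all $j$, all intervals $I$ and all values of the other coordinates (Theorem \ref{main}). The choice $\omega\equiv1$ would describe the product measure. For suitable $\omega$, our solution vanishes on all graphs and on all sets of Hausdorff dimension less than $m$, and its conditional distribution functions are uniformly as close to that of $\lambda$ as we wish. The function $\omega$ cannot be bounded, and no analytic cost has a unique solution all of whose conditional measures are atomless (Theorem \ref{sharp}). Concavity is no obstacle here, since subtracting a multiple of $|x|^2$ from a smooth cost does not change the solutions.

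Next we show that the support of a unique solution has volume at most $1-1/m$, and that this constant is optimal (Theorem \ref{volume}). Finally we return to minima of $n$ affine functions. Their solution sets can approximate any unique solution with error $o(n^{-1/m})$, and this rate cannot be improved for smooth strictly concave costs, however the affine functions are chosen (Theorem \ref{rate}). For comparison, the rate is $1/n$ when $m=2$ and $\partial_1\partial_2c\neq0$.

The main construction makes the Douglas--Lindenstrauss condition exact: countably many indicators, which together determine the plan, are sums of functions of one variable on its support. To keep any $m-1$ of the summands almost uninformative, we borrow additive secret sharing from cryptography and exponentially decaying noise from differential privacy \cite{DMNS}.

\section{Results}

We write $|A|$ for Lebesgue measure in any dimension and $e_1,\ldots,e_m$ for the standard basis. The conditional distribution of $x_j$ under $\pi$, given that the remaining coordinates equal $y\in[0,1]^{m-1}$, is denoted by $\pi^j_y$. The Kantorovich distance $W_1$ and the function $\dist$ refer to the maximum norm.

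We use duality in the following standard form (see \cite{Ke}, \cite{Pass15}). For continuous $c$ there are continuous functions $u_1,\ldots,u_m$, Lipschitz if $c$ is Lipschitz, such that $\sum_j u_j(x_j)\le c(x)$ on the cube, with equality on the support of every solution.

\begin{definition}
A plan $\pi$ is \emph{rigid} if no other plan is concentrated on $\supp\pi$. It is \emph{diffuse} if it vanishes on every Borel set of Hausdorff dimension less than $m$, and on every Borel set which, for some $j$, meets each line parallel to $e_j$ in at most countably many points.
\end{definition}

The first lemma collects standard facts. Its last assertion goes back to \cite{Li}.

\begin{lemma}
\label{rigid}
If $\pi$ is the unique solution for a continuous cost, then $\pi$ is rigid. Every rigid plan is the unique solution for some $c\in C^\infty(\mathbb R^m)$ with $D^2c\le-\mathrm{Id}$. Every rigid plan is singular with respect to Lebesgue measure.
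\end{lemma}

\begin{proof}
By duality, every plan concentrated on the support of a solution is a solution. This gives the first assertion.

Let $\pi$ be rigid. A series of bump functions with small positive coefficients gives a smooth $g\ge0$ with zero set $\supp\pi$ and $\|D^2g\|\le1$. All plans give the same integral to $\sum_j x_j^2$, so $c=g-\sum_jx_j^2$ has the required properties.

If $\pi$ is not singular, then $\pi\ge\delta 1_A\,dx$ for some $\delta>0$ and $|A|>0$. By continuity of translations in $L^1$, for small $h>0$ there is a set $B$ of positive measure and diameter less than $h$ such that $B$, $B+he_1$, $B+he_2$ and $B+he_1+he_2$ lie in $A$. The non-zero signed measure
$$
\delta\,(1_B-1_{B+he_1}-1_{B+he_2}+1_{B+he_1+he_2})\,dx
$$
has zero marginals. Adding it to $\pi$ gives another plan on $\supp\pi$.
\end{proof}

We now come to the main construction.

\begin{theorem}
\label{main}
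Let $\omega\colon(0,1]\to(1,\infty)$ be non-increasing with $\omega(0+)=\infty$. There is a $C^\infty$ strictly concave cost for which (\ref{MK}) has a unique solution $\pi$, and the conditional measures of $\pi$ can be chosen so that
\begin{equation}
\label{bound}
\pi^j_y(I)\le |I|\,\omega(|I|)
\end{equation}
for all $j$, all $y$ and all intervals $I\subset[0,1]$ of positive length.
\end{theorem}

\begin{proof}
By Lemma \ref{rigid} it suffices to find a rigid plan satisfying (\ref{bound}).

\emph{Step 1. A random array.}
Choose $\eps>0$ with $e^{4\eps}\le\omega(1)$ and put $\eps_k=2^{-k}\eps$ for $k\ge1$. For $s\in\{0,1\}$ let $q_{k,s}$ be the probability measure on
$$
\{t\in\mathbb Z^m\colon t^1+\cdots+t^m=s\}
$$
with weights proportional to $\exp(-\frac{\eps_k}{2}\sum_j|t^j|)$. The map $t\mapsto t+e_j$ is a bijection from the set with $s=0$ onto the set with $s=1$. It changes each weight by a factor $e^{\pm\eps_k/2}$, so the two normalizing constants differ by a factor of at most $e^{\eps_k/2}$. Hence, whenever $t$ has zero sum,
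\begin{equation}
\label{ratio}
e^{-\eps_k}\le \frac{q_{k,1}(t+e_j)}{q_{k,0}(t)}\le e^{\eps_k}.
\end{equation}

For a sequence $\tau$ of integers, let $[\tau]_n\in\{-n,\ldots,n\}^n$ consist of its first $n$ terms, each replaced by the nearest point of $[-n,n]$. If $(t_k)$ has law $\bigotimes_kq_{k,0}$, then $[(t^j_k)_k]_n$ takes each of its finitely many values with positive probability. Let $\beta_n>0$ be the least of these probabilities, with $\beta_0=1$. By symmetry it does not depend on $j$. Choose integers $N_n\ge2$ so large that
\begin{equation}
\label{scales}
M_n=N_1\cdots N_n,\qquad r_n=\frac{2}{\eps M_n}\le1,\qquad \omega(r_n)\ge \frac{e^{4\eps}}{\beta_n}\qquad(n\ge1).
\end{equation}

Let $\Omega$ be the space of sequences $(U_k,T_k)_{k\ge1}$ with $U_k\in\{1,\ldots,N_k\}^m$ and $T_k\in\mathbb Z^m$. We call $(U^j_k,T^j_k)_{k\ge1}$ the $j$th \emph{row}. A cylinder of length $n\ge0$ is a set obtained by fixing the first $n$ pairs $(U_k,T_k)$. There are countably many cylinders. List all of them as $E_1,E_2,\ldots$, repeating $\Omega$ when necessary, so that $E_k$ has length less than $k$.

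Define a probability measure $P$ on $\Omega$ as follows. The variables $U_k^j$ are independent and uniform. Given all of them and $T_1,\ldots,T_{k-1}$, the vector $T_k$ has law $q_{k,s}$ with $s=1_{E_k}$. Thus, $P$-almost surely,
\begin{equation}
\label{sum}
T_k^1+\cdots+T_k^m=1_{E_k}\quad\text{for every }k.
\end{equation}
Define $P_0$ in the same way, but with $s=0$ at every step. Let $\mathcal G_j$ be the $\sigma$-algebra generated by all the $U_k$ and by the $T_k^i$ with $i\ne j$. We claim that
\begin{equation}
\label{privacy}
e^{-\eps}P_0\le P\le e^{\eps}P_0\quad\text{on }\mathcal G_j .
\end{equation}
Consider an event that fixes $U_k$ and $T_k^i$ for $k\le n$, $i\ne j$. Let $t_k$ be the vector with zero sum whose entries with $i\ne j$ are the prescribed values of $T_k^i$. On this event, (\ref{sum}) determines successively $s_1=1_{E_1}$, $T_1^j$, $s_2=1_{E_2}$, $T_2^j$, and so on up to $T_n^j$. The ratio of its probabilities under $P$ and $P_0$ is therefore
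$$
\prod_{k\le n}\frac{q_{k,s_k}(t_k+s_ke_j)}{q_{k,0}(t_k)},
$$
which lies in $[e^{-\eps},e^{\eps}]$ by (\ref{ratio}). The monotone class theorem gives (\ref{privacy}).

\emph{Step 2. Coding the rows by points.}
Put
$$
V_n^j=\bigl(U_1^j,\ldots,U_n^j,[(T_k^j)_k]_{n-1}\bigr).
$$
This variable has finitely many values, it is determined by $V^j_{n+1}$, and the whole sequence $(V_n^j)_n$ determines the $j$th row. That row is $\mathcal G_i$-measurable for any $i\ne j$. So (\ref{privacy}) and the uniformity of the $U_k^j$ give, for each value $v$,
\begin{equation}
\label{length}
e^{-\eps}\beta_{n-1}/M_n\le P(V_n^j=v)\le 1/M_n .
\end{equation}
Cut $[0,1]$ into open intervals $I_n^j(v)$ of lengths $P(V_n^j=v)$. Do this recursively, subdividing $I_n^j(v)$ according to the values of $V_{n+1}^j$ compatible with $v$. Let $X_j$ be the common point of the closures of the intervals $I_n^j(V_n^j)$, $n\ge1$. Its distribution function differs from that of $\lambda$ by at most $2/M_n$ for each $n$, so $X_j$ has law $\lambda$. We define the plan $\pi$ as the law of $X=(X_1,\ldots,X_m)$ under $P$.

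Let $G_j$ be the Borel set of points which are not endpoints of these intervals and whose sequence of labels $v$ comes from a row. The latter condition says that each truncated entry is eventually constant. For $x\in G_j$ denote this row by $\rho_j(x)$. Almost surely $X_j$ is not an endpoint, and then $X_j\in G_j$ and $\rho_j(X_j)$ is the $j$th row. In particular $\lambda(G_j)=1$. Every plan is thus concentrated on $G=G_1\times\cdots\times G_m$, and the map $\rho=(\rho_1,\ldots,\rho_m)\colon G\to\Omega$ satisfies $X(\rho(x))=x$.

\emph{Step 3. Rigidity.}
Let $x\in G\cap\supp\pi$ and fix $k$. Choose $n$ so that $n-1$ exceeds $k$ and the absolute values of all entries of the vectors $T_1,\ldots,T_k$ of $\rho(x)$. The product of the intervals of level $n$ containing $x_1,\ldots,x_m$ is an open neighbourhood of $x$, so $X$ falls into it with positive probability. On this event the first $k$ pairs of the array agree with those of $\rho(x)$. The $k$th identity in (\ref{sum}) involves only these pairs, so it holds for $\rho(x)$.

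Now let $\gamma$ be any plan concentrated on $\supp\pi$. The law of $T_k$ under $P$ is a mixture of $q_{k,0}$ and $q_{k,1}$, so the functions $T_k^j\circ\rho_j$ are $\lambda$-integrable. Integrating (\ref{sum}), we get
$$
\gamma(\rho^{-1}(E_k))=\sum_j\int T_k^j\circ\rho_j\,d\lambda=\sum_j\int T_k^j\,dP=P(E_k).
$$
Since the $E_k$ run through all cylinders, the image of $\gamma$ under $\rho$ is $P$. Applying $X$ gives $\gamma=\pi$.

\emph{Step 4. Conditional measures.}
Let $A$ be an event determined by the rows other than the $j$th. Let $B$ be the event that $U_1^j,\ldots,U_n^j$ take the values recorded in a label $v$. Both events belong to $\mathcal G_j$, and they are independent under $P_0$. By (\ref{privacy}) and (\ref{length}),
$$
P(A\cap\{V_n^j=v\})\le P(A\cap B)\le \frac{e^{\eps}P_0(A)}{M_n}\le\frac{e^{2\eps}P(A)}{M_n}
\le \frac{e^{3\eps}}{\beta_{n-1}}\,|I_n^j(v)|\,P(A).
$$
Hence, for almost every $y$, the measure $\pi_y^j$ does not charge the endpoints and satisfies $\pi^j_y(I_n^j(v))\le e^{3\eps}\beta_{n-1}^{-1}|I_n^j(v)|$ for all $n$ and $v$. For the remaining $y$ put $\pi^j_y=\lambda$.

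Given $I$, take the least $n$ with $r_n\le|I|$. The intervals of level $n$ that meet $I$ have total length at most $|I|+2/M_n\le(1+\eps)|I|$. Therefore
$$
\pi_y^j(I)\le e^{4\eps}\beta_{n-1}^{-1}|I| .
$$
If $n=1$, the factor in front of $|I|$ is at most $\omega(1)\le\omega(|I|)$. If $n>1$, then $|I|<r_{n-1}$, and by (\ref{scales}) the factor is at most $\omega(r_{n-1})\le\omega(|I|)$. This proves (\ref{bound}).
\end{proof}

Applying (\ref{bound}) to one coordinate after another, we obtain
\begin{equation}
\label{box}
\pi(I_1\times\cdots\times I_m)\le\prod_j|I_j|\,\omega(|I_j|).
\end{equation}

\begin{example}
\label{ex}
Let $0<\delta<1$. Take $\omega(r)=1+\delta$ for $r\ge\delta$ and $\omega(r)=1+\delta+\log(\delta/r)$ for $r<\delta$, and call the resulting rigid plan $\pi_0$. Its conditional measures are atomless, and by (\ref{box}) a set of diameter $r$ has mass $O(r^s)$ for every $s<m$. So $\pi_0$ is diffuse. Moreover, (\ref{bound}) applied to $[0,\max(t,\delta)]$ and $[\min(t,1-\delta),1]$ gives
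$$
\bigl|(\pi_0)^j_y([0,t])-t\bigr|\le2\delta\quad\text{for all }j,\ y,\ t.
$$
\end{example}

Neither the condition on $\omega$ nor the smoothness of the cost leaves much room for improvement.

\begin{theorem}
\label{sharp}
Let $\pi$ be the unique solution for a continuous cost $c$.
\begin{itemize}
\item[1)] Inequality (\ref{bound}) cannot hold with a bounded function $\omega$.
\item[2)] If $\pi^j_y$ is atomless for every $j$ and almost every $y$, then $c$ is not real analytic in a neighbourhood of the cube.
\end{itemize}
\end{theorem}

\begin{proof}
For bounded $\omega$, inequality (\ref{box}) makes $\pi$ absolutely continuous, contrary to Lemma \ref{rigid}.

For 2), suppose that a smooth function $f$ agrees $\pi$-almost everywhere with a function that does not depend on $x_i$. On almost every line parallel to $e_i$, the function $f$ is then constant on the support of the conditional measure. This support has no isolated points, so $\partial_if=0$ holds $\pi$-almost everywhere.

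Assume that $c$ is analytic. The dual functions $u_j$ are Lipschitz and the marginals are Lebesgue, so $\partial_jc(x)=u_j'(x_j)$ for $\pi$-almost every $x$. The observation above gives $\partial_i\partial_jc=0$ at $\pi$-almost every point, for $i\ne j$. Applying it repeatedly, we see that the same holds for all derivatives of $\partial_i\partial_jc$. By analyticity $\partial_i\partial_jc$ vanishes on the cube. Then $c$ is a sum of functions of one variable and all plans are optimal, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{main} extends to atomless compactly supported marginals $\mu_j$, with $\mu_j(I)$ in place of $|I|$. Their distribution functions $F_j$ are continuous, send $\mu_j$ to $\lambda$, and are injective on sets of full $\mu_j$-measure. It suffices to take $(F_1,\ldots,F_m)^{-1}(\supp\pi)$ as the zero set of $g$ in Lemma \ref{rigid}.
\end{remark}

In \cite{KL} the solutions occupy rectangles of positive area and are not unique. We now find the volume beyond which uniqueness must fail. All cubes below are closed, with sides parallel to the axes. For a cube $Q$ of side $a$, let $\pi_Q$ be the image of $a\pi_0$ under the increasing affine maps of $[0,1]$ onto the sides of $Q$. Its marginals are the Lebesgue measures on these sides, and it is the only measure on its support with these marginals.

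\begin{theorem}
\label{volume}
If $\pi$ is the unique solution for a continuous cost, then
$$
|\supp\pi|\le1-\frac1m .
$$
For every $\eta>0$ there is a $C^\infty$ strictly concave cost with a unique solution which is diffuse and whose support has volume greater than $1-1/m-\eta$.
\end{theorem}

\begin{proof}
Put $S=\supp\pi$ and suppose that $|S|>1-1/m$. Let $Z^i$, $i\in\mathbb Z/m\mathbb Z$, be independent points with law $\pi$, and set
$$
Y^i=(Z_1^{i+1},Z_2^{i+2},\ldots,Z_m^{i+m}).
$$
Each $Y^i$ is uniform on the cube, so the event $A$ that all the $Y^i$ lie in $S$ has positive probability. For each $j$, the list $(Y^i_j)_i$ is a permutation of $(Z^i_j)_i$. Hence
$$
\gamma(B)=\frac1m\sum_i\bigl(\mathbb P(Y^i\in B,\,A)+\mathbb P(Z^i\in B,\,A^c)\bigr)
$$
defines a plan on $S$. It has a non-zero absolutely continuous part. But by Lemma \ref{rigid} the only plan on $S$ is the singular plan $\pi$. This proves the upper bound.

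For the example, divide the unit cube into $L^m$ equal cubes indexed by $\ell\in\{1,\ldots,L\}^m$. Let $\sigma$ be the sum of the measures $\pi_Q$ over the $L$ diagonal cubes. Let $R$ be the union of the cubes with $\ell_1<\max_{j\ge2}\ell_j$. Then
$$
|R|=1-\frac1L\sum_{i=1}^L\Bigl(\frac iL\Bigr)^{m-1}\to1-\frac1m\quad\text{as }L\to\infty.
$$
We claim that $\sigma$ is the only plan on the closed set $R\cup\supp\sigma$. Let $\varphi=m^i$ on the $i$th interval of the grid. (Rapidly growing values are used similarly in inequalities for independent variables; cf.\ \cite{BF}.) The function $\sum_{j\ge2}\varphi(x_j)-(m-1)\varphi(x_1)$ has integral zero for every plan. Off the grid hyperplanes, it is positive on $R$ and zero on the diagonal cubes. So a plan on $R\cup\supp\sigma$ gives no mass to $R$, and it equals $\sigma$ by the rigidity of $\pi_0$.

We now bring a copy of $R$ into the support without giving it mass. Fix $0<\theta<1$. Starting from $[0,1]$, remove at step $k=0,1,\ldots$ an open interval of length $(1-\theta)2^{-2k-1}$ from the middle of each of the $2^k$ remaining intervals. Call these gaps $J_{k,1},\ldots,J_{k,2^k}$, from left to right. What remains is a nowhere dense compact set $K$ with $|K|=\theta$. The Lipschitz function
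$$
F(x)=\theta^{-1}|K\cap[0,x]|
$$
sends $\theta^{-1}\lambda|_K$ to $\lambda$ and equals $(i-\frac12)2^{-k}$ on $J_{k,i}$. A value that is not a dyadic rational has exactly one preimage. The function $H(y)=\min F^{-1}(y)$ is strictly increasing, and $H(F(x))=x$ for almost every $x\in K$. We apply $F$ and $H$ to vectors coordinatewise.

Choose $y_1,y_2,\ldots\in\supp\sigma$ so that every coordinate sequence is equidistributed; almost every independent sample from $\sigma$ will do. Choose $z_0,z_1,\ldots\in R$ so that every point of $R$ is the limit of a subsequence. For each $k$, rank the $2^k$ points $z_k,y_1,\ldots,y_{2^k-1}$ in each coordinate, breaking ties arbitrarily. To the point with ranks $i_1,\ldots,i_m$ assign the cube
$$
\overline{J_{k,i_1}}\times\cdots\times\overline{J_{k,i_m}} .
$$
The map $F$ is constant on this cube. By equidistribution, its value there is within $\delta_k$ of the point in question, where $\delta_k\to0$. Let $\mathcal Q$ be the family of all these cubes. They are disjoint, and every gap is used exactly once on each axis. Writing $\tilde\sigma$ for the image of $\sigma$ under $H$, we obtain a plan
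$$
\pi=\theta\tilde\sigma+\sum_{Q\in\mathcal Q}\pi_Q .
$$
It is a countable sum of images of multiples of $\pi_0$ under coordinatewise injective maps with Lipschitz left inverses. Hence it is diffuse.

To check rigidity, let $\gamma$ be a plan on $S=\supp\pi$. In the open slab over the interior of any side of $Q\in\mathcal Q$, the measure $\pi$ coincides with $\pi_Q$. So $\gamma|_Q$ is concentrated on $\supp\pi_Q$ and has the same marginals as $\pi_Q$, whence $\gamma|_Q=\pi_Q$. The remainder $\gamma'=\gamma-\sum_Q\pi_Q$ has marginals $\lambda|_K$ and lives on $S\setminus\bigcup\mathcal Q$. A point $x$ of this set either lies in $\supp\tilde\sigma$ or is a limit of points of cubes whose step numbers tend to infinity. In both cases $F(x)\in R\cup\supp\sigma$. The image of $\theta^{-1}\gamma'$ under $F$ is therefore $\sigma$. Applying $H$ gives $\gamma'=\theta\tilde\sigma$, so $\gamma=\pi$.

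Finally, let $y\in R$ have no dyadic rational coordinate, and take a subsequence $z_k\to y$. Pick a point of $S$ in the cube assigned to each of these $z_k$. Any limit point $x\in S$ of the chosen points satisfies $F(x)=y$. Thus $S$ contains the unique preimage of $y$, and
$$
|S|\ge|K^m\cap F^{-1}(R)|=\theta^m|R| .
$$
It remains to take $\theta$ close to $1$ and $L$ large, and to apply Lemma \ref{rigid}.
\end{proof}

We turn to approximation by minima of affine functions.

\begin{definition}
A \emph{partition of order $k$} is a family of cubes $Q_1,\ldots,Q_k$ of positive size whose projections on each axis cover $[0,1]$ and have disjoint interiors.
\end{definition}

For $m=2$ this is the $(\lambda,\lambda)$-partition of \cite{KL}, and for non-degenerate functions the first part of the next lemma is contained in that paper.

\begin{lemma}
\label{partition}
For every minimum of $n$ affine functions there is a partition of order at most $n$ such that all plans on $\bigcup_iQ_i$ are solutions. Conversely, for every partition of order $k$ there is a minimum of $k$ affine functions whose solutions are exactly the plans on $\bigcup_iQ_i$.
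\end{lemma}

\begin{proof}
Let $c=\min_il_i$ with $l_i=b_i+\sum_ja_{ij}x_j$, and let $\gamma$ be a solution. Split the cube into Borel sets $A_i$ with $c=l_i$ on $A_i$, and discard those of measure zero. On the $j$th axis place intervals $I_{ij}$ of lengths $\gamma(A_i)$ from left to right, in order of non-increasing $a_{ij}$. Put $Q_i=\prod_jI_{ij}$. The rearrangement inequality gives, for each $j$,
$$
\sum_ia_{ij}\int_{I_{ij}}t\,dt\le\sum_ia_{ij}\int_{A_i}x_j\,d\gamma .
$$
Consequently, any plan $\gamma'$ on $\bigcup_iQ_i$ satisfies
$$
\int c\,d\gamma'\le\sum_i\int_{Q_i}l_i\,d\gamma'\le\sum_i\int_{A_i}l_i\,d\gamma=\int c\,d\gamma .
$$

For the converse, let $u_j$ be a concave piecewise affine function whose slope changes exactly at the division points of the $j$th axis. Let $l_i$ be the affine function that agrees with $u(x)=\sum_ju_j(x_j)$ on $Q_i$. On the unit cube we have $\min_il_i\ge u$, with equality exactly on $\bigcup_iQ_i$. The claim follows, since this union carries a plan and the integral of $u$ is the same for all plans.
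\end{proof}

\begin{remark}
The plan $\sum_i\pi_{Q_i}$ built on the partition in the first part of the lemma is rigid, diffuse and optimal for $\min_il_i$. If $h$ is the smooth cost that Lemma \ref{rigid} associates with it, then it is the unique solution for $\min_il_i+\delta h$, for every $\delta>0$. Thus strictly concave costs with a unique diffuse solution are uniformly dense among continuous concave costs.
\end{remark}

For a plan $\pi$ put
$$
\mathcal E_n(\pi)=\inf_{c'}\ \sup\{W_1(\gamma,\pi)\colon\gamma\text{ is a solution for }c'\},
$$
where $c'$ runs over all minima of at most $n$ affine functions. We do not require $c'$ to be close to any given cost, so a lower bound for $\mathcal E_n$ applies to every way of choosing the affine functions.

\begin{theorem}
\label{rate}
If $\pi$ is the unique solution for a continuous cost, then $\mathcal E_n(\pi)=o(n^{-1/m})$. For every sequence of positive numbers $\eta_n\to0$ there is a $C^\infty$ strictly concave cost whose unique solution satisfies
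$$
\mathcal E_n(\pi)\ge\eta_n\,n^{-1/m}\quad\text{for all sufficiently large }n.
$$
\end{theorem}

\begin{proof}
Let $d_n(\pi)$ be the minimum of $\int\dist(x,Z)\,d\pi$ over sets $Z\subset[0,1]^m$ with at most $n$ points. We first show that every plan satisfies
\begin{equation}
\label{quant}
\tfrac15\,d_n(\pi)\le\mathcal E_n(\pi)\le(m+1)\,d_n(\pi).
\end{equation}

Project $\pi$ onto an optimal set $Z$. This gives $\nu=\sum_ip_i\delta_{z_i}$, with $p_i>0$ and $W_1(\nu,\pi)\le d_n(\pi)$. On each axis place intervals of lengths $p_i$ in the order of the corresponding coordinates of the $z_i$. We obtain a partition $(Q_i)$ of order at most $n$. Given a plan $\gamma$ on $\bigcup_iQ_i$, move the mass of $Q_i$ to $z_i$. In the $j$th coordinate this is the monotone, hence optimal, coupling of $\lambda$ with the marginal $\nu_j$. Therefore
$$
W_1(\gamma,\nu)\le\sum_jW_1(\lambda,\nu_j)\le m\,W_1(\pi,\nu).
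$$
The second part of Lemma \ref{partition} now gives the upper bound in (\ref{quant}).

For the lower bound, suppose that all solutions for $c'$ lie within distance $b$ of $\pi$. Take the partition from the first part of Lemma \ref{partition}, and let $p_i$ be the side of $Q_i$. Let $\gamma'$ be the plan on the main diagonals of the $Q_i$, and obtain $\gamma''$ from it by reflecting the first coordinate within each cube. Both plans are solutions. Testing them against the $1$-Lipschitz function $\dist(\cdot,\supp\gamma')$, we get
$$
2b\ge W_1(\gamma',\gamma'')\ge\sum_i\int_0^{p_i}\min\{t,\ |t-p_i/2|,\ p_i-t\}\,dt=\frac18\sum_ip_i^2 .
$$
If $Z$ is the set of centres of the cubes, then
$$
d_n(\pi)\le b+\int\dist(x,Z)\,d\gamma'\le b+\frac14\sum_ip_i^2\le5b .
$$
This proves (\ref{quant}).

For a compactly supported singular probability measure on $\mathbb R^m$ one has $n^{1/m}d_n\to0$; see \cite[Theorem 6.2]{GL}. With Lemma \ref{rigid} and (\ref{quant}), this gives the first assertion.

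For the second, put $a_n=20\,\eta_nn^{-1/m}$ and
$$
\omega(r)=\max\Bigl\{2,\ \inf_{n\colon a_n\le r}\frac1{40\,\eta_n}\Bigr\}.
$$
This function is finite and non-increasing, and $\omega(0+)=\infty$. Let $\pi$ be given by Theorem \ref{main}. For large $n$ we have $a_n\le1$ and $\omega(a_n)\le1/(40\eta_n)$. By (\ref{box}), any $n$ cubes of side $a_n$ then carry mass at most
$$
n\,(a_n\omega(a_n))^m\le2^{-m}<\tfrac12 .
$$
So at least half of the mass lies at distance at least $a_n/2$ from any set of $n$ points. Hence $d_n(\pi)\ge a_n/4=5\eta_nn^{-1/m}$, and (\ref{quant}) finishes the proof.
\end{proof}

\end{document}
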